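\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumerate,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\BEC}{\mathrm{BEC}}
\newcommand{\CI}{\mathrm{C}_{\mathrm{I}}}
\newcommand{\CS}{\mathrm{C}_{\mathrm{Sh}}}
\newcommand{\U}{\mathcal{U}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\title{The interactive capacity of the binary erasure channel is at least $3/10$ of its Shannon capacity for alternating protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interactive capacity of a noisy channel is the highest rate at which two parties can reliably simulate every alternating binary protocol over it, using an order of speaking fixed in advance. Aggarwal and Mukherjee (2024) proved that for the binary erasure channel it is at least $0.104$ times the Shannon capacity.

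We raise this constant to $0.3$, for every erasure probability. Our simulation packs three rounds into each message, and lets a party reply before it has finished decoding when the remaining doubt does not affect the reply. For protocols with an arbitrary fixed order of speaking, we raise the corresponding constant from $0.052$ to $0.25$.

We also show that alternating protocols can be simulated at one sixth of the Shannon capacity over every binary-input discrete memoryless channel. The previous constant, for symmetric channels, was $0.0604$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Alice and Bob hold a conversation in which they take turns sending one bit, and each bit may depend on all the earlier ones. Over a noisy channel they cannot protect these bits with a long block code, because neither knows in advance what he or she will say. Schulman \cite{S96} proved that the conversation can nevertheless be reproduced at a positive rate. The best such rate is the \emph{interactive capacity} $\CI$ of the channel, and it is at most the Shannon capacity $\CS$.

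How small can the ratio $\CI/\CS$ be? Ben-Yishai, Kim, Ordentlich and Shayevitz \cite{BKOS21} showed that it is at least $0.0604$ for all binary memoryless symmetric channels.\footnote{Their stated constant is $0.0302$. It includes a factor $1/2$ for making a general protocol alternating.} For the binary erasure channel $\BEC(\epsilon)$, Aggarwal and Mukherjee \cite{AM24} improved the bound to $0.104$.

\subsection{Results}\label{sec:results}

We use the model of \cite{AM24}. The simulated protocol is alternating unless stated otherwise. The simulation is deterministic, has a fixed order of speaking, and receives no feedback about the noise. Computation is not restricted. Our main result is the following.

\begin{theorem}\label{th:main}
For every $\epsilon\in(0,1)$, the interactive and Shannon capacities of $\BEC(\epsilon)$ satisfy
$$\CI(\epsilon)\geq 0.3\,\CS(\epsilon).$$
\end{theorem}

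Three further statements complement it.

\begin{theorem}\label{th:more}
The following hold for $\BEC(\epsilon)$, $\epsilon\in(0,1)$.
\begin{enumerate}[i)]
\item The ratio $\CI(\epsilon)/\CS(\epsilon)$ is non-increasing in $\epsilon$.
\item $\CI(\epsilon)\geq \dfrac{1-\epsilon}{2(1+\epsilon)}$.
\item If the simulated protocols may have any fixed order of speaking, the interactive capacity is still at least $0.25\,\CS(\epsilon)$.
\end{enumerate}
\end{theorem}

By i), the best possible constant in Theorem~\ref{th:main} is the limit of the ratio as $\epsilon\to1$. The bound in ii) is better than Theorem~\ref{th:main} for $\epsilon<2/3$. At every $\epsilon$ it exceeds the bound $\frac{(1-\epsilon)^2}{2(2-(1-\epsilon)^2)}$ of \cite[Theorem~2]{AM24}. The constant in iii) replaces the value $0.052$ from \cite{AM24}.

A constant larger than $0.104$ in fact holds without any assumption of erasures or of symmetry.

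\begin{theorem}\label{th:dmc}
Every binary-input discrete memoryless channel $W$ satisfies $\CI(W)\geq\frac16\,\CS(W)$.
\end{theorem}

In \cite{BKOS21}, the order of speaking of the simulated protocol may even depend on its transcript. Padding with dummy bits costs at most a factor of two. In that model, Theorems~\ref{th:main} and~\ref{th:dmc} therefore give the constants $0.15$ and $1/12$, while no constant above $1/2$ is possible \cite[Eq.~(3)]{BKOS21}.

\subsection{Techniques}

The simulation in \cite{AM24} repeats a data bit and a parity bit until both arrive together. When $\epsilon$ is large, each of them is also protected by a repetition code. We keep the stop-and-wait structure, but change what is sent and when the receiver stops waiting.

First, each change of speaker is expensive, since the listener must find out that something new is being said. We reduce the number of changes by a factor of three. A speaker announces in advance its answers to both possible next bits of the listener. This familiar way of trading bits for rounds gives a protocol in which every four-bit message advances the transcript by three bits.

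Second, we send no parity bit. Every transmitted bit is a balanced hash of the sender's messages so far. The receiver keeps a list of candidates and prunes it with each unerased bit. As in incremental-redundancy retransmission, an incomplete block still contributes to decoding.

Third, a receiver left with two candidates replies at once if both call for the same reply. It identifies the correct candidate while decoding the next message. This step takes the constant from about $0.295$ to above $0.3$.

Finally, the block lengths are drawn from a Poisson distribution and later fixed by averaging. The number of unerased bits in a block then has the same law for every $\epsilon$. One calculation thus covers all erasure probabilities, and the loss caused by repetition disappears.

For Theorem~\ref{th:dmc} we combine the four-bit messages with Schulman's method of tree codes and backspaces \cite{S96}.

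\subsection{Related works}

The closest work is \cite{AM24}. Its protocol descends from one that Efremenko, Gelles and Haeupler \cite{EGH16} designed for adversarial erasures. Gelles and Iyer \cite{GI18} also use a data bit together with a parity bit, against an unknown number of erasures. From \cite{AM24} we take the approach of tracking the random progress of the simulation, which is sharper than counting erasures.

Kol and Raz \cite{KR13} and Haeupler \cite{H14} studied interactive capacity at low noise. For erasures, Gelles and Haeupler \cite{GH17} simulate alternating protocols at rate $1-O(\epsilon\log(1/\epsilon))$. That rate is better than ours for very small $\epsilon$, whereas our concern is with bounds valid at all noise levels. Randomly chosen tree codes were used for interactive coding by Gelles, Moitra and Sahai \cite{GMS14}. To remove shared randomness we use Newman's sampling argument \cite{N91}, and we extract a short seed from the channel noise as in \cite{BKOS21}.

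\subsection{Notation and organization}

Concatenation is written by juxtaposition, $|v|$ is the length of the string $v$, and $v^j$ is its prefix of length $j$. We put $x^+=\max\{x,0\}$. A Boolean function is \emph{balanced} if it equals $1$ on exactly half of its domain.

Section~\ref{sec:prelim} gives the model and a parametric form of Theorem~\ref{th:main}. Section~\ref{sec:alg} describes the simulation, and Section~\ref{sec:proof} analyzes it. Section~\ref{sec:reduce} proves Theorems~\ref{th:main} and~\ref{th:more}, and Section~\ref{sec:dmc} proves Theorem~\ref{th:dmc}. Section~\ref{sec:conc} concludes.

\section{Problem description and results}\label{sec:prelim}

Once the inputs are fixed, an alternating protocol of length $n$ is a labelled binary tree. Every string $v$ with $|v|<n$ has a label $\ell(v)\in\{0,1\}$, which is the bit sent after the partial transcript $v$. Alice knows the labels with $|v|$ even, and Bob those with $|v|$ odd. The \emph{transcript} $\tau$ is defined by $\tau_{j+1}=\ell(\tau^j)$.

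A \emph{simulation} over a channel $W$ has a fixed number of channel uses, each assigned to one party in advance. The bit sent is a function of the sender's input and of the channel outputs it has received. The noise is independent across uses. The simulation errs if either party fails to output $\tau$.

\begin{definition}\label{def:rate}
A rate $R$ is \emph{achievable} if every sequence of alternating protocols of lengths $n\to\infty$ has simulations with $N_n$ channel uses such that $n/N_n\to R$ and the error probability, maximized over the inputs, tends to $0$. The supremum of the achievable rates is $\CI(W)$.
\end{definition}

For $W=\BEC(\epsilon)$ we write $\CI(\epsilon)$, and we recall that $\CS(\epsilon)=1-\epsilon$.

Our bound has a parameter $\lambda>2\ln2$, the mean number of unerased bits in a block. Put $q=e^{-\lambda/2}$ and
\begin{equation}\label{eq:phi}
p_j=\frac{\binom7j}{\binom{15}j},\qquad
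\phi_j=\frac{e^{\lambda p_j}-e^{\lambda p_j/2}}{e^\lambda-e^{\lambda p_j}},\qquad
A_k=\sum_{j=1}^7(-1)^{j+1}\binom kj\phi_j .
\end{equation}
Let $F(s)=\min\{1,\,15(7/15)^s+16\cdot2^{-s}\}$, and let $S_j$ be a Poisson variable of mean $j\lambda$. Define
\begin{equation}\label{eq:abt}
\alpha=\frac{1+2A_{14}-A_{15}}{1-q},\qquad
\theta=\frac{2(A_{15}-A_{14})}{1-q},\qquad
\beta=\frac1{1-2q}+\sum_{j\geq1}\E F(S_j).
\end{equation}

\begin{theorem}\label{th:strong}
Let $\epsilon\in(0,1)$ and $\lambda>2\ln 2$, and put $\bar J=\alpha+\theta(\beta-\alpha)^+$. Then
$$\CI(\epsilon)\geq\frac{3(1-\epsilon)}{\lambda(2\bar J-1)}.$$
\end{theorem}

Theorem~\ref{th:main} will follow by taking $\lambda=13/2$.

\section{A simulation protocol for the erasure channel}\label{sec:alg}

\subsection{Random trees and public coins}

It is convenient to design simulations in a more generous model. In an \emph{averaged scheme}, the labels are independent uniform bits. The parties share public coins, independent of the labels and the noise, and these coins may also determine the order of speaking. The error probability is averaged over the labels, the coins and the noise. A scheme of length $N$ stops, and is deemed to err, if the coins call for more than $N$ channel uses.

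\begin{lemma}\label{lem:derand}
Let $W$ be a binary-input discrete memoryless channel with $0<\CS(W)<1$. Suppose that trees of depth $n$ have averaged schemes of length $N_n$ and error probability $\eta_n$, where $n/N_n\to R>0$ and $\eta_n\to0$. Then $R$ is achievable.
\end{lemma}

\begin{IEEEproof}
Fix a value of the coins for which the error probability is at most $\eta_n$. The scheme is now deterministic and its order of speaking is fixed.

A \emph{mask} $\mu$ assigns a bit to each labelled node. It defines a tree automorphism $\psi$ by $\psi(\emptyset)=\emptyset$ and $\psi(vb)=\psi(v)\,(b\oplus\mu(v))$. It also defines new labels by $\ell^\mu(\psi(v))=\ell(v)\oplus\mu(v)$. Given $\mu$, each party can compute its share of $\ell^\mu$, and the transcript of $\ell^\mu$ is $\psi(\tau)$. For fixed $\ell$, the map $\mu\mapsto\ell^\mu$ is a bijection, since it can be inverted level by level. Hence, for every $\ell$, running the scheme on $\ell^\mu$ with a uniform mask fails with probability at most $\eta_n$.

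Draw a list of $4^n$ independent uniform masks. By Hoeffding's inequality, for a given $\ell$ the error probability averaged over the list exceeds $\eta_n+1/n$ with probability at most $\exp(-2\cdot4^n/n^2)$. There are fewer than $2^{2^n}$ labellings, so some list is good for all of them. A shared uniform seed of $2n$ bits therefore gives error probability at most $\eta_n+1/n$ on every tree.

Such a seed can be produced with $O(n)$ channel uses and failure probability $o(1)$. Since $0<\CS(W)<1$, some input symbol has a non-deterministic output. Bob sends it $O(n)$ times. Alice maps the outputs to biased bits and applies von Neumann's rule, which reads $01$ as $0$ and $10$ as $1$ and discards other pairs. She sends the first $2n$ resulting bits to Bob with a block code.

Now cut a protocol of length $n_0$ into $K=\lceil n_0/n\rceil$ segments of even length $n$, padding the last one. Simulate them in turn, all with the same seed. Up to the first failure, each segment is run on the subtree below the true transcript, and this subtree does not depend on the seed. So the error probability is at most $K(\eta_n+1/n)+o(1)$, and the length is $KN_n+O(n)$. Choose $n=n(n_0)$ so that $K\to\infty$ slowly enough to have $K(\eta_n+1/n)\to0$. The rate then tends to $R$.
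\end{IEEEproof}

From now on the labels are uniform, and we extend the tree to infinite depth using public coins.

\subsection{Three rounds in one message}\label{sec:pack}

Let $\U=\{0,1\}^4$. We define messages $u_i=(a_i,b_i,z_{i,0},z_{i,1})\in\U$, sent by Alice for odd $i$ and by Bob for even $i$. Start from $v_0=\emptyset$ and $u_0=(0,0,\ell(0),\ell(1))$. For $i\geq1$, put
\begin{equation}\label{eq:pack}
\begin{aligned}
a_i&=\ell(v_{i-1}), & b_i&=\ell(v_{i-1}\,a_i\,z_{i-1,a_i}),\\
v_i&=v_{i-1}\,a_i\,z_{i-1,a_i}\,b_i,\qquad & z_{i,c}&=\ell(v_i\,c)\quad(c=0,1).
\end{aligned}
\end{equation}
The four labels lie at depths $3i-3$, $3i-1$ and $3i+1$, so they are all known to the sender of $u_i$. Since $z_{i-1,a_i}=\ell(v_{i-1}a_i)$, induction gives $v_i=\tau^{3i}$.

Any sequence $u_0,u'_1,\ldots,u'_i$, correct or not, determines a node through the recursion for $v_i$. The next speaker can then compute a next message from \eqref{eq:pack}. We call it the \emph{reply} to that sequence.

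Bob sends $u_0$ at the outset, repeating each bit $\lceil\sqrt n\rceil$ times. This adds $o(n)$ to the length and $o(1)$ to the error probability, so we treat $u_0$ as known to both parties. We also set $u_{-1}=0000$.

\subsection{The simulation}

The parties send alternate \emph{blocks}, starting with Alice. The block lengths are public independent Poisson variables of mean $\lambda/(1-\epsilon)$. Hence the numbers of unerased bits in the blocks are independent Poisson variables of mean $\lambda$.

For each channel use $t$ and each finite sequence $\sigma$ over $\U$, the public coins supply an independent, uniformly random balanced function $f_{t,\sigma}:\U\to\{0,1\}$. The \emph{code bit} of the sequence $\sigma u$ at time $t$ is $f_{t,\sigma}(u)$. A received block \emph{contradicts} a sequence if one of its unerased bits differs from the corresponding code bit of that sequence.

A party's \emph{history} is the sequence of its own messages so far. Each party also keeps a set $O$ of one or two candidates for the history of the other party to which it last replied, and a list $L$ of candidates for the next such history. The reply to a candidate is computed by interleaving it with one's own history. Algorithm~\ref{alg:sim} gives the rules.

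\begin{algorithm}[ht]
\caption{The simulation at either party}\label{alg:sim}
\begin{algorithmic}[1]
\Statex \textbf{Alice starts with} history $(u_{-1},u_1)$, $O=\{(u_0)\}$, $L=\emptyset$.
\Statex \textbf{Bob starts with} history $(u_0)$, $O=\{(u_{-1})\}$, $L=\emptyset$.
\For{each of $T$ blocks}
\If{the block is mine}
\State send the code bits of my history
\Else
\If{$L=\emptyset$ and the block contradicts every member of $O$}
\State $L\gets\{\sigma u:\sigma\in O,\ u\in\U\}$ \Comment{the list opens}
\EndIf
\State delete from $L$ every sequence that the block contradicts
\If{$|L|=1$, or ($|O|=1$, $|L|=2$ and both members of $L$ have the same reply)}
\State append the reply to my history; $O\gets L$; $L\gets\emptyset$ \Comment{the party advances}
\EndIf
\EndIf
\EndFor
\State \Return the first $n$ transcript bits given by my history and any member of $O$
\end{algorithmic}
\end{algorithm}

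\section{Proof of Theorem~\ref{th:strong}}\label{sec:proof}

We first show that no party ever appends a wrong message. We then bound the time the parties take to advance.

\subsection{Progress analysis of Algorithm~\ref{alg:sim}}

Let $\sigma_i=(\ldots,u_{i-2},u_i)$ be the correct history ending in $u_i$. For $i\geq1$, \emph{phase $i$} consists of the blocks after the $(i-1)$th advance, up to and including the block that causes the $i$th. Its \emph{sender} is the party that owns $u_i$, and the other party is its \emph{receiver}.

\begin{lemma}\label{lem:inv}
The following hold during phase $i$.
\begin{enumerate}[i)]
\item The sender has history $\sigma_i$, its set $O$ contains $\sigma_{i-1}$, and its list is empty.
\item The receiver has history $\sigma_{i-1}$, and its set $O$ contains $\sigma_{i-2}$. Its list is initially empty, and contains $\sigma_i$ once it has opened.
\item The phase can end only with the receiver appending $u_{i+1}$.
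\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The initialization gives i) and ii) at the start of phase $1$. Suppose they hold at the start of phase $i$. The receiver's blocks never contradict $\sigma_{i-1}$, so the sender's list stays empty and the sender does not advance.

When the receiver's list opens, it contains $\sigma_i=\sigma_{i-2}u_i$, which is never contradicted. When the receiver advances, all members of its list have the same reply, and this must be $u_{i+1}$. Its new set $O$ contains $\sigma_i$ and its list is emptied. This gives i) and ii) at the start of phase $i+1$.
\end{IEEEproof}

Let $J_i$ be the number of blocks that the sender transmits in phase $i$.

\begin{lemma}\label{lem:correct}
Both outputs are correct if $\sum_{i=1}^{K+2}(2J_i-1)\leq T$, where $K=\lceil n/3\rceil$.
\end{lemma}

\begin{IEEEproof}
A phase begins and ends with a block of its sender, so phase $i$ has $2J_i-1$ blocks. If a set $O$ has two members, they were obtained by extending a single sequence, and so they differ only in their last message. By Lemma~\ref{lem:inv}, once phase $K+2$ has ended, both parties know $u_0,\ldots,u_K$. These messages determine $\tau^{3K}$.
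\end{IEEEproof}

\subsection{Analysis of the erasure patterns}

Call a phase \emph{regular} if its receiver has $|O|=1$, and a \emph{repair} phase otherwise. A regular phase \emph{ends early} if it ends with $|L|=2$. Phase $i+2$ is a repair phase exactly when phase $i$ is regular and ends early.

A message $u'\neq u_i$ is \emph{harmless} for phase $i$ if the reply to $u_0,\ldots,u_{i-1},u'$ is $u_{i+1}$. Let $H_i$ be the number of harmless messages. It depends only on the tree.

\begin{lemma}\label{lem:harmless}
The variables $H_1,H_2,\ldots$ are independent and identically distributed, with mean $2$.
\end{lemma}

\begin{IEEEproof}
Condition on all the correct messages. They reveal the labels of the nodes $\tau^j$ and of the siblings of the nodes $\tau^{3j+1}$, $j\geq0$. All other labels remain independent and uniform. Let $c=\ell(v_i)$, and consider $u'=(a',b',z'_0,z'_1)\neq u_i$. There are three cases.

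If $(a',b')=(a_i,b_i)$ and $z'_c=z_{i,c}$, the reply is unchanged. There is one such $u'$.

If $(a',b')=(a_i,b_i)$ and $z'_c\neq z_{i,c}$, the first bit of the reply is unchanged. Its other three bits are unrevealed labels in the subtree rooted at $v_i\,c\,z'_c$. There are two such $u'$. They have the same reply, which equals $u_{i+1}$ with probability $1/8$.

Each of the three pairs $(a',b')\neq(a_i,b_i)$ leads to its own node $v'\neq v_i$ of depth $3i$. The first bit of the reply is the unrevealed label $c'=\ell(v')$. Each of the two values of $z'_{c'}$ is shared by two messages $u'$, and leads to three further unrevealed labels in a separate subtree.

Consequently $H_i$ is conditionally distributed as
$$1+2\xi+2\sum_{g=1}^3\zeta_g(\xi_{g,0}+\xi_{g,1}),$$
where the $\xi$'s are Bernoulli$(1/8)$, the $\zeta$'s are Bernoulli$(1/2)$, and all are independent. This law does not depend on the messages, and its mean is $1+\frac14+\frac34=2$.

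The unrevealed labels used above sit at nodes that first differ from $\tau$ in position $3i-2$, $3i$ or $3i+2$. These sets of positions are disjoint for different $i$, which proves independence.
\end{IEEEproof}

\begin{lemma}\label{lem:regular}
Condition on the tree and on the execution before a regular phase $i$. The joint law of $J_i$ and of the event that the phase ends early depends only on $H_i$. After averaging over the law of $H_i$, the mean of $J_i$ is $\alpha$, and the probability of ending early is at most $\theta$.
\end{lemma}

\begin{IEEEproof}
Here $O=\{\sigma_{i-2}\}$. Call the $15$ wrong extensions of $\sigma_{i-2}$ the \emph{rivals}. The first assertion holds because the phase uses fresh lengths, functions and noise, whose law is symmetric in the rivals.

At each channel use, exactly seven rivals have the same code bit as $\sigma_i$, and they form a uniformly random set. So $j$ given rivals all agree with the transmitted bit with probability $p_j$, which is zero for $j\geq8$. The code bit of $\sigma_{i-2}$ comes from a different function. It agrees with the transmitted bit with probability $1/2$, independently of the rivals. Poisson thinning now gives the following for each block of the sender.
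\begin{itemize}
\item It contradicts $\sigma_{i-2}$ with probability $1-q$.
\item It spares $j$ given rivals with probability $e^{-\lambda(1-p_j)}$.
\item It does both with probability $e^{-\lambda(1-p_j)}-e^{-\lambda(1-p_j/2)}$.
\end{itemize}

First suppose that the receiver always waits until $|L|=1$, and let $J^0$ be the resulting number of blocks of the sender. The mean number of these up to and including the opening block is $1/(1-q)$. Inspect the list after the opening block and after each later block of the sender. The mean number of inspections at which $j$ given rivals are all present is
$$\frac{e^{-\lambda(1-p_j)}-e^{-\lambda(1-p_j/2)}}{1-q}\sum_{r\geq0}e^{-r\lambda(1-p_j)}=\frac{\phi_j}{1-q}.$$
This vanishes for $j\geq8$. By inclusion--exclusion, the mean number of inspections at which at least one of $k$ given rivals is present is $A_k/(1-q)$. Therefore
$$\E J^0=\frac{1+A_{15}}{1-q}.$$
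Also, the mean number of inspections at which a given rival is the only rival present is $\omega=(A_{15}-A_{14})/(1-q)$.

Let $Q$ count the inspections at which exactly one rival is present and its last message is harmless. Then $\E[Q\mid H_i]=H_i\omega$, so $\E Q=2\omega=\theta$ by Lemma~\ref{lem:harmless}. These inspections are consecutive and immediately precede the final one, and Algorithm~\ref{alg:sim} stops at the first of them. Hence $J_i=J^0-Q$, and the phase ends early exactly when $Q\geq1$. We conclude that $\E J_i=\E J^0-\theta=\alpha$ and $\Pr(Q\geq1)\leq\theta$.
\end{IEEEproof}

\begin{lemma}\label{lem:repair}
Given the tree and the execution before a repair phase $i$, the variable $J_i$ has a fixed law, whose mean is at most $\beta$.
\end{lemma}

\begin{IEEEproof}
Write $O=\{\sigma_{i-2},\sigma'\}$. Its members are distinct one-message extensions of a common sequence $\rho$. Their code bits come from $f_{t,\rho}$, and those of the $32$ list members come from $f_{t,\sigma_{i-2}}$ and $f_{t,\sigma'}$. These three functions are fresh and independent, and replies play no part in the stopping rule. So the law of $J_i$ is fixed.

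A block spares each member of $O$ with probability $q$. It therefore opens the list with probability at least $1-2q$, and the mean number of the sender's blocks up to and including the opening is at most $1/(1-2q)$.

The list has $31$ wrong members. Fifteen of them agree with a transmitted bit with probability $7/15$ each, and sixteen with probability $1/2$ each. By the union bound, some wrong member survives $s$ unerased bits with probability at most $F(s)$.

It remains to account for the conditioning on the opening. The law of $f_{t,\rho}$ is invariant under complementation. Hence, given the number of unerased bits in a block, the event that it contradicts both members of $O$ is independent of which list members it contradicts. The probability of this event is non-decreasing in the number of unerased bits. So conditioning on it makes that number stochastically larger. Since $F$ is non-increasing, some wrong member survives $j$ blocks, counted from the opening one, with probability at most $\E F(S_j)$. Summing over $j\geq1$ proves the lemma.
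\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:strong}]
Split the odd-numbered phases into cycles. A cycle is a regular phase, together with the ensuing repair phase if there is one. By Lemmas~\ref{lem:harmless}--\ref{lem:repair}, the cycles are independent and identically distributed. Let $\theta_0\leq\theta$ be the probability of ending early, and let $\beta_0\leq\beta$ be the mean of $J_i$ in a repair phase. By the law of large numbers, the average of $J_i$ over the odd phases converges almost surely to
$$\frac{\alpha+\theta_0\beta_0}{1+\theta_0}=\alpha+\frac{\theta_0}{1+\theta_0}(\beta_0-\alpha)\leq\bar J.$$
The same holds for the even phases.

Fix $\eta>0$ and take $T=\lceil(1+\eta)(2\bar J-1)n/3\rceil$. By Lemma~\ref{lem:correct}, both outputs are correct with probability tending to $1$. Also with probability tending to $1$, the number of channel uses is at most $(1+\eta)T\lambda/(1-\epsilon)$. Lemma~\ref{lem:derand} shows that the rate
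$$\frac{3(1-\epsilon)}{(1+\eta)^2\lambda(2\bar J-1)}$$
is achievable. Now let $\eta\to0$.
\end{IEEEproof}

\section{Channel reduction and proofs of Theorems~\ref{th:main} and~\ref{th:more}}\label{sec:reduce}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$j$ & $p_j$ & $\lambda p_j$ & $\phi_j$ & $\binom{15}{j}\phi_j$ & $\binom{14}{j}\phi_j$\\
\hline
1 & $7/15$ & $91/30$ & $2.51551\cdot10^{-2}$ & 0.377327 & 0.352171\\
2 & $1/5$ & $13/10$ & $2.65129\cdot10^{-3}$ & 0.278386 & 0.241267\\
3 & $1/13$ & $1/2$ & $5.49661\cdot10^{-4}$ & 0.250096 & 0.200076\\
4 & $1/39$ & $1/6$ & $1.42262\cdot10^{-4}$ & 0.194188 & 0.142404\\
5 & $1/143$ & $1/22$ & $3.54105\cdot10^{-5}$ & 0.106338 & 0.070892\\
6 & $1/715$ & $1/110$ & $6.89103\cdot10^{-6}$ & 0.034490 & 0.020694\\
7 & $1/6435$ & $1/990$ & $7.61033\cdot10^{-7}$ & 0.004897 & 0.002612\\
\hline
\end{tabular}
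\caption{The terms of \eqref{eq:phi} at $\lambda=13/2$, to within one unit of the last digit}
\label{tab:num}
\end{table}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Take $\lambda=13/2$, so that $q<0.038775$. Table~\ref{tab:num} gives $A_{15}=0.23159$ and $A_{14}=0.22139$, each to within $10^{-5}$. By \eqref{eq:abt},
$$\alpha<1.2601,\qquad \theta<0.0213.$$
To bound $\beta$, use $F(s)\leq1$ for $s\leq4$, and the other term of the minimum for $s\geq5$:
\begin{align*}
\E F(S_1)&\leq e^{-13/2}\biggl[\sum_{s\leq4}\frac{(13/2)^s}{s!}+15\sum_{s\geq5}\frac{(91/30)^s}{s!}+16\sum_{s\geq5}\frac{(13/4)^s}{s!}\biggr]\\
&<0.2237+0.0892+0.1417=0.4546 .
\end{align*}
With $r=e^{-8\lambda/15}<0.031221$, we also have
$$\sum_{j\geq2}\E F(S_j)\leq\frac{15r^2}{1-r}+\frac{16q^2}{1-q}<0.0402,\qquad \frac1{1-2q}<1.0841.$$
Thus $\beta<1.58$, and $\bar J\leq1.2601+0.0213\,(1.58-1.2601)<1.267$. It follows that $\lambda(2\bar J-1)<9.971<10$. Theorem~\ref{th:strong} gives $\CI(\epsilon)\geq0.3(1-\epsilon)$.
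\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:more}]
i) Let $\epsilon<\epsilon'$, and let $R>0$ be achievable over $\BEC(\epsilon')$. Apply Definition~\ref{def:rate} to the protocol whose inputs are the two tables of labels. This gives averaged schemes over $\BEC(\epsilon')$ with $n/N_n\to R$.

Use public coins to keep each transmission independently with probability $\kappa=(1-\epsilon')/(1-\epsilon)$. Send the kept transmissions over $\BEC(\epsilon)$. Skip the others and treat them as erased. This reproduces $\BEC(\epsilon')$ exactly, and takes $(\kappa+o(1))N_n$ channel uses with probability tending to $1$. By Lemma~\ref{lem:derand}, $\CI(\epsilon)\geq R/\kappa$. Taking the supremum over $R$ proves i).

ii) Simulate the original protocol bit by bit, using alternate blocks of two channel uses. In position $b\in\{0,1\}$ of its block, a party sends the parity of the number of its own transcript bits so far that equal $b$. A new bit $b$ flips position $b$ and leaves the other position unchanged.

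The listener compares the block with the parities of the bits it has already accepted. If it sees an unerased flip in position $b$, it accepts $b$ and produces its own next bit. Otherwise it does nothing. A party has at most one bit that the other has not accepted, so every accepted bit is correct.

The numbers $J_i$ are now independent geometric variables with success probability $1-\epsilon$. A transcript bit costs $2\,\E(2J_i-1)=2(1+\epsilon)/(1-\epsilon)$ channel uses on average, and the law of large numbers proves ii).

iii) Lemma~\ref{lem:derand} extends to arbitrary fixed orders of speaking, provided $N_n$ and $\eta_n$ do not depend on the order. Indeed, one fixes a scheme and a list of masks for each order, and the same seed indexes all the lists.

Take as messages the maximal runs of bits sent by one party. Their lengths $k_1,k_2,\ldots$ are known in advance and sum to $n$. Run Algorithm~\ref{alg:sim} on these messages, with a dummy message at the start of each history and with the first speaker going first. Make three changes: each block is a single channel use, the balanced functions for message $i$ have domain $\{0,1\}^{k_i}$, and a party advances only when $|L|=1$. The proof of Lemma~\ref{lem:inv} is unaffected.

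The sender's unerased bits in phase $i$ number $G_i-1+V_i$, and these counts are independent across phases. Here $G_i$ is geometric with mean $2$, and counts the bits up to and including the one that opens the list. The variable $V_i$ counts the bits needed to remove all rivals, starting from that one.

If $k_i=1$, then $V_i=1$. If $k_i=2$, the first bit leaves one rival, and each later bit removes it with probability $2/3$, so $\E V_i=5/2$. If $k_i\geq3$, the union bound gives $\Pr(V_i>k_i+s)\leq2^{-s}$. Then $V_i$ is stochastically dominated by $k_i$ plus a geometric variable of mean $2$.

In the three cases, $G_i-1+V_i$ is thus dominated by a variable of uniformly bounded variance whose mean is $2$, $7/2$ or $k_i+3$. Each of these means is at most $2k_i$. By Chebyshev's inequality, with probability tending to $1$ uniformly in the order, the senders need at most $2n+o(n)$ unerased bits in total, and hence $\sum_iJ_i\leq(2n+o(n))/(1-\epsilon)$. The number of channel uses is at most $2\sum_iJ_i$, which gives the rate $(1-\epsilon)/4$.
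\end{IEEEproof}

\section{General binary-input channels and proof of Theorem~\ref{th:dmc}}\label{sec:dmc}

Write $C=\CS(W)$. The theorem is trivial if $C=0$. It is also trivial if $C=1$, since the output then determines the input. So assume $0<C<1$. We again simulate the messages of Section~\ref{sec:pack}, but wrong messages must now be undone.

\subsection{The simulation}

Each party keeps a stack of messages, initially empty. Alice's entries occupy positions $1,3,5,\ldots$, and Bob's occupy positions $2,4,6,\ldots$. An entry is \emph{justified} if all earlier positions are filled and it is the reply to their contents, preceded by $u_0$. There are $18$ \emph{moves}: push one of the $16$ messages, pop, or wait. Popping an empty stack has no effect.

The parties take alternate \emph{steps}, starting with Alice. In each step the party makes a move and then sends one block. The block lengths are public independent Poisson variables of mean $15/C$. A block carries the code bits of the sender's entire sequence of moves. Code bits are defined as in Section~\ref{sec:alg}, with balanced functions on the set of $18$ moves.

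After receiving its $k$th block, a party finds the sequence of $k$ moves that has the largest likelihood given all $k$ blocks. Ties are broken by a fresh public random ordering. This yields an estimate of the other party's stack. Treating the estimate as correct, the party chooses its move as follows.
\begin{itemize}
\item If any of its own entries is unjustified, it pops.
\item Otherwise, if all positions before its next free position are filled, it pushes the reply to their contents.
\item Otherwise, it waits.
\end{itemize}
A step is \emph{bad} if the decoded sequence on which it relies is wrong, and \emph{good} otherwise.

\subsection{Progress analysis}

Let $c$ be the largest integer such that positions $1,\ldots,c$ hold $u_1,\ldots,u_c$.

\begin{lemma}\label{lem:stack}
After $T$ steps of which $B$ are bad, $c\geq T-4B$.
\end{lemma}

\begin{IEEEproof}
Let $X$ be the party that owns position $c+1$, and let $Y$ be the other party. Let $x$ and $y$ be their numbers of entries in positions greater than $c$. Define
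$$D=\begin{cases}2\max\{x,y\}&\text{if $X$ moves next,}\\ \max\{2x+1,\,2y-1\}&\text{if $Y$ moves next.}\end{cases}$$
The potential $\Phi=c-D$ starts at $0$ and never exceeds $c$. It suffices to show that a good step raises $\Phi$ by at least $1$, and that no step lowers it by more than $3$. Primes denote values after the step.

A good step falls under one of three cases.
\begin{enumerate}[(a)]
\item $X$ moves and $x\geq1$. The entry in position $c+1$ is unjustified, so $X$ pops. Then $c'=c$ and $D'=D-1$.
\item $Y$ moves. If $y>x$, its top entry is unjustified, and $y'=y-1$. If $y\leq x$, then $y'\leq x$, because $Y$ can push only when $y<x$. It does not pop when $y=0$. In all cases $c'=c$ and $D'\leq D-1$.
\item $X$ moves and $x=0$. It pushes $u_{c+1}$. If position $c+2$ does not hold $u_{c+2}$, then $c'=c+1$, the roles swap, and $D'=2y=D$. Otherwise $y\geq1$, $c'=c+2$ and $D'=\max\{1,2y-3\}\leq D$.
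\end{enumerate}

Now consider an arbitrary move. If it increases $c$, it is the push in (c). If it leaves $c$ unchanged, it raises the mover's count by at most one, and so $D'\leq D+3$. It can decrease $c$ in two ways. If $X$ pops with $x=0$, then $c'=c-2$, $(x',y')=(0,y+1)$ and $D'=2y+1=D+1$. If $Y$ pops with $y=0$, then $c'=c-1$, the roles swap, and $D'=\max\{1,2x-1\}\leq D$. In every case $\Phi'\geq\Phi-3$.
\end{IEEEproof}

\subsection{Analysis of the decoding errors}

Let $Z=\sum_y\sqrt{W(y|0)W(y|1)}$ be the Bhattacharyya parameter of $W$.

\begin{lemma}\label{lem:Z}
$C\ln2\leq1-Z$.
\end{lemma}

\begin{IEEEproof}
Let $p\in(0,1)$, $a,b\geq0$ and $m=pa+(1-p)b$. The two-point logarithmic Sobolev inequality \cite[Appendix]{DS96} states that
$$pa\ln a+(1-p)b\ln b-m\ln m\leq\frac{p(1-p)}{M}\,(\sqrt a-\sqrt b)^2,$$
where $M=(2p-1)/\ln\frac p{1-p}$ is the logarithmic mean of $p$ and $1-p$, with $M=1/2$ at $p=1/2$. The logarithmic mean is at least the geometric mean, so the coefficient is at most $\sqrt{p(1-p)}\leq1/2$.

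Take $a=W(y|0)$ and $b=W(y|1)$, and sum over $y$. The left side becomes the mutual information, in nats, for the input law $(p,1-p)$. The right side is at most $1-Z$.
\end{IEEEproof}

Fix one direction of transmission. For $1\leq r\leq k$, let $E_{k,r}$ be the event that the sequence decoded after the $k$th block first differs from the true one at move $k-r+1$. Put
$$P_r=\tfrac{17}2\cdot2^{-135/17}\,\bigl(18\cdot2^{-15/2}\bigr)^{r-1},\qquad P=\sum_{r\geq1}P_r<0.0385 .$$

\begin{lemma}\label{lem:ml}
Given the execution up to and including the sender's choice of move $k-r+1$, the event $E_{k,r}$ has probability at most $P_r$.
\end{lemma}

\begin{IEEEproof}
There are $17\cdot18^{r-1}$ competing sequences that first differ from the truth at that move. Fix one of them. Only the last $r$ blocks affect the comparison between it and the truth.

In the first of these blocks, the two code bits at a channel use are values of one balanced function at distinct moves. They differ with probability $9/17$. In the later blocks they come from independent functions, and differ with probability $1/2$. Later true moves may depend on earlier noise, but each is chosen before the length, the functions and the noise of its own block are used. The pairs of code bits are therefore independent across channel uses, and the law of each pair is symmetric under exchange.

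Let $\mathbf x$ and $\mathbf x'$ be the two codewords on these $r$ blocks, and let $d$ denote Hamming distance. By this symmetry and the fair breaking of ties, the competitor is preferred to the truth with probability
$$\tfrac12\,\E\sum_{\mathbf y}\min\{W(\mathbf y|\mathbf x),W(\mathbf y|\mathbf x')\}\leq\tfrac12\,\E Z^{d(\mathbf x,\mathbf x')}.$$
A block in which the bits differ with probability $\delta$ contributes the factor $\exp(-15\delta(1-Z)/C)$ to the last expectation. By Lemma~\ref{lem:Z}, this factor is at most $2^{-15\delta}$. A union bound over the competitors gives $P_r$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:dmc}]
Run $T$ steps. Fix $r$ and a direction, and split the indices $k$ by their residue modulo $r$. The event $E_{k-r,r}$ is decided before the sender chooses move $k-r+1$. So Lemma~\ref{lem:ml} and Azuma's inequality apply within each residue class. With probability tending to $1$, the fraction of indices $k$ at which $E_{k,r}$ occurs is at most $P_r+o(1)$.

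The events with $r>r_0$ account for an expected fraction of at most $\sum_{r>r_0}P_r$ of the steps, and this sum tends to $0$ as $r_0\to\infty$. Applying Markov's inequality to them, we get $\Pr(B>(P+\eta)T)\to0$ for every $\eta>0$. By Lemma~\ref{lem:stack}, with probability tending to $1$,
$$c\geq(1-4\cdot0.039)T=0.844\,T.$$

Each party computes its output from its own stack and its final estimate of the other stack. By Lemma~\ref{lem:ml}, with probability tending to $1$, the two final decoded sequences are correct except possibly in their last $\sqrt T$ moves. A move changes a stack by at most one entry, at the top. Hence both parties know the first $c-O(\sqrt T)$ messages, and so the first $3c-O(\sqrt T)$ bits of the transcript.

With probability tending to $1$, the number of channel uses is $(1+o(1))15T/C$. Lemma~\ref{lem:derand} gives
$$\CI(W)\geq\frac{3\cdot0.844}{15}\,C>\frac C6,$$
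as required.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

Alternating protocols can be simulated at $3/10$ of the Shannon capacity over every binary erasure channel, and at $1/6$ of it over every binary-input discrete memoryless channel. We do not claim that either constant is optimal.

By Theorem~\ref{th:more}, the best constant for erasures is $\lim_{\epsilon\to1}\CI(\epsilon)/(1-\epsilon)$, and we leave its value open. Algorithm~\ref{alg:sim} never risks a wrong reply. A natural next step is to let the receiver guess from a short list, and to repair wrong guesses more cheaply than the stack of Section~\ref{sec:dmc} does.

\end{document}
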